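# Beyond the Exponentiated Gradient Bound for Linear Predictors

Claude

*Autonomous unpublished manuscript*

We study on-line linear prediction with the square loss, for arbitrary real outcomes and trial sequences of any length. Kivinen and Warmuth bounded the loss of the exponentiated gradient (EG) algorithm in terms of $\ln N$, where $N$ is the number of input variables, and asked for matching lower bounds. We show that their bounds are optimal to first order but not to second order. In both parts of their main theorem, the smallest quantity that can replace $\ln N$ is $\ln N-\Theta(\ln\ln N)$. For the tuned bound this holds uniformly in the loss of the comparison vector, and the algorithm takes linear time per trial. We also treat the entropic loss, which they left open. There the smallest additive term that can accompany $a>1$ times the loss of the best weighted average is $\Theta(N^{1/a})$.

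## 1. INTRODUCTION

An on-line prediction algorithm $A$ processes a sequence $S=((\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell))$ one trial at a time. In trial $t$ it sees $\mathbf x_t\in\mathbf R^N$, announces $\hat y_t$, and is then told $y_t\in\mathbf R$. Its total loss $\mathrm{Loss}(A,S)=\sum_t(y_t-\hat y_t)^2$ is compared with the loss $\mathrm{Loss}(\mathbf u,S)=\sum_t(y_t-\mathbf u\cdot\mathbf x_t)^2$ of a fixed vector $\mathbf u$. We say that $S$ has *range* $R$ if $\max_i x_{t,i}-\min_i x_{t,i}\le R$ for every $t$.

Kivinen and Warmuth (1997, Lemma 5.9 and Theorem 5.10) proved two bounds for such sequences and for probability vectors $\mathbf u$. For each $c>0$, the EG algorithm with a suitable learning rate satisfies the *untuned bound*

$$\mathrm{Loss}(A,S)\le\Big(1+\frac c2\Big)\mathrm{Loss}(\mathbf u,S)+\Big(\frac12+\frac1c\Big)R^2D.\tag{1.1}$$

Given a number $K\ge0$, it satisfies the *tuned bound*

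$$\mathrm{Loss}(A,S)\le \mathrm{Loss}(\mathbf u,S)+R\sqrt{2KD}+\frac{R^2D}{2}\qquad\text{whenever }\mathrm{Loss}(\mathbf u,S)\le K.\tag{1.2}$$

Here $D$ bounds the relative entropy from $\mathbf u$ to the start vector, so a guarantee for all probability vectors has $D=\ln N$. Their Theorem 5.11 transfers both bounds to vectors of bounded $L_1$ norm, with $D=\ln 2N$.

Kivinen and Warmuth asked whether this dependence on $N$ can be improved. For $K=0$, a lower bound of Littlestone *et al.* (1995) gives $D\ge(\ln N)/(2\ln 2)-1$. Cesa-Bianchi (1999) extended the analysis to other convex losses and gave further lower bounds. Auer *et al.* (2002) removed the need to know $K$, at the price of larger constants. Gerchinovitz and Yu (2014) reduced the logarithmic factor when the outcomes are bounded and the number of trials is large relative to $N$. For unrestricted outcomes and sequence lengths, we know of no earlier bound with $\ln N-D\to\infty$.

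We prove that the best possible $D$ in (1.2) satisfies

$$\ln N-\tfrac52\ln\ln N-O(1)\ \le\ D\ \le\ \ln N-\kappa\ln\ln N+O(1)\tag{1.3}$$

for every fixed $0<\kappa<1/8$, uniformly in $K$ and $R$. The upper bound is strictly below $\ln N$ for every $N\ge2$. If $K=O(R^2\ln N)$, which includes the noise-free case, we can take $\kappa=1$. For each fixed $c$, the best $D$ in (1.1) also satisfies (1.3) with $\kappa=1$. The same results hold for comparison vectors of bounded $L_1$ norm. The gain is of second order, and our constants are too large for it to matter in practice. We do not determine the exact coefficient of $\ln\ln N$.

The upper bounds come from two algorithms. The *windowed* algorithm WEG multiplies the weights of EG by a Gaussian window that narrows as loss accumulates. Time-dependent weights of binomial or Gaussian shape are known from prediction with expert advice (Cesa-Bianchi *et al.*, 1996; Chaudhuri *et al.*, 2009; Freund *et al.*, 2026). Those analyses assume that the loss in a single trial is bounded. Here one trial may carry all of the loss, and the leading constant must be preserved.

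The *paired* algorithm PEG also keeps weights on averages of two input variables. Sampling such averages from $\mathbf u$ is the smallest case of Maurey's argument, which Gerchinovitz and Yu also use. For small errors the pair weights follow the approximated EG update of Kivinen and Warmuth; see also Cesa-Bianchi *et al.* (2007) and Bylander (2011).

Kivinen and Warmuth also asked for bounds of this kind for the entropic loss. For binary outcomes, the known bounds on the additional loss include $O(N\ln\ell)$ (Cover, 1991), $O(\sqrt{\ell N\ln N})$ (Orseau *et al.*, 2017), and $O(\sqrt{NK}\ln\ell+N\ln^2\ell)$ (Tsai *et al.*, 2023). We show that for each $a>1$ the best bound independent of $\ell$ is $a\,\mathrm{Loss}(\mathbf u,S)+\Theta(N^{1/a})$.

Section 2 fixes notation. The algorithms are defined in Section 3 and motivated in Section 4. Sections 5 and 6 prove the two sides of (1.3), and Section 7 treats the entropic loss.

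## 2. PRELIMINARIES

Throughout, $N\ge2$ and algorithms are deterministic. We write $\Delta_N$ for the set of probability vectors in $\mathbf R^N$. The entropy is $H(\mathbf u)=-\sum_iu_i\ln u_i$, and the relative entropy is $d_{\rm re}(\mathbf u,\mathbf w)=\sum_iu_i\ln(u_i/w_i)$.

Let $D^*(N,K)$ be the infimum of the numbers $D\ge0$ for which some algorithm satisfies (1.2) for all $\mathbf u\in\Delta_N$ and all sequences of range $R$. Define $D^*_c(N)$ in the same way from (1.1).

In each trial we may subtract the midpoint of the input variables from the inputs, the prediction and the outcome, and then divide by $R/2$. This multiplies the loss of the algorithm, and that of every $\mathbf u\in\Delta_N$, by $4/R^2$. We therefore give the algorithms and proofs for the square loss with

$$R=2,\qquad \mathbf x_t\in[-1,1]^N.$$

For general $R$, the algorithms are applied to the transformed sequence, with $K$ replaced by $4K/R^2$.

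## 3. THE MAIN ALGORITHMS

Fix $0<\kappa<1/8$ and choose $\lambda$ with $4<\lambda<1/(2\kappa)$. Let $\omega>0$ be a small constant that depends only on $\kappa$ and $\lambda$; it is chosen in the proof of Lemma 5.2. Put

$$\varepsilon=\omega^4,\qquad v_0=\varepsilon^{-3},\qquad \gamma=\frac{2\lambda}{v_0+\lambda}.$$

Let $D$ be the positive solution of

$$D+\kappa\ln(1+\gamma D)=\ln N.\tag{3.1}$$

Then $D<\ln N$ and $D=\ln N-\kappa\ln\ln N+O(1)$. Define

$$f(z,v)=z+\min_{|\zeta|\le\varepsilon}\Big(\zeta z+\frac{v\zeta^2}2\Big),\qquad v(\tau)=v_0+\lambda\max\{2D+1-\tau,\,0\}.\tag{3.2}$$

The minimum is attained at $\zeta(z,v)$, the point of $[-\varepsilon,\varepsilon]$ nearest to $-z/v$. In particular, $f(z,v)=z-z^2/(2v)$ when $|z|\le\varepsilon v$. Figure 1 gives the first algorithm. It uses $O(N)$ operations per trial, and with $\varepsilon=0$ in (3.2) it would be EG.

> **Algorithm** WEG$(K)$
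>
> **Parameters:** $K\ge0$. Take $D$ from (3.1) and let $\eta=\sqrt{2D}/(\sqrt K+\sqrt{2D})$.
>
> **Initialization:** Set $\tau=0$ and $z_1=\dots=z_N=0$.
>
> **Prediction:** Let $\mathbf w\in\Delta_N$ have $w_i$ proportional to $\big(1+\zeta(z_i,v(\tau))\big)\,e^{f(z_i,v(\tau))}$. On instance $\mathbf x$, predict $\hat y=\mathbf w\cdot\mathbf x$.
>
> **Update:** On outcome $y$, let $g=\eta(y-\hat y)$. Add $g(x_i-\hat y)-g^2$ to each $z_i$, and add $g^2$ to $\tau$.

FIG. 1. The windowed exponentiated gradient algorithm.

The second algorithm, in Figure 2, needs no loss bound $K$ and uses $O(N^2)$ operations per trial. We write $x_{ij}=(x_i+x_j)/2$.

> **Algorithm** PEG$(c)$
>
> **Parameters:** $c>0$. Let $\eta=c/(2+c)$ and $\beta=2^{-26}\eta$.
>
> **Initialization:** Set $w_i=1/N$. Set $\pi_{ij}=1/(2N^2)$ for $i\ne j$, and $\pi_{ii}=1/(2N^2)+1/(2N)$.
>
> **Prediction:** On instance $\mathbf x$, let $p=\sum_iw_ix_i$ and $q=\sum_{i,j}\pi_{ij}x_{ij}$. Predict $\hat y=(1-\beta)p+\beta q$.
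>
> **Update:** On outcome $y$, let $g=\eta(y-p)$ and $\delta=\eta(y-q)$. Multiply $w_i$ by $e^{gx_i}$. Multiply $\pi_{ij}$ by $1+2\delta(x_{ij}-q)$ if $\delta^2\le\eta/288$, and by $e^{2\delta x_{ij}/(1+\eta)}$ otherwise. Normalize both sets of weights.

FIG. 2. The paired exponentiated gradient algorithm.

## 4. DERIVATION OF THE UPDATES

This section is informal, and the proofs do not depend on it.

The analysis of EG is tight in a trial only if the step $g$ is small and the weight is divided almost equally between inputs near $+1$ and near $-1$. Over many such trials the logarithms of the weights spread like random walks, to a width of order $\sqrt{\ln N}$. If $K$ is known, the algorithm also knows the value of $\tau$ at which its bound would fail. This suggests weighting each variable by its chance of being above the critical level at that moment. Compared with an exponential, a Gaussian tail has a quadratic correction in the exponent and a polynomial factor in front. In WEG the first is the window $e^{-z^2/(2v)}$. The second appears in the proof as $v^{-\kappa}$ and produces the gain.

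The analysis of EG gives $\ln N-H(\mathbf u)$, so only comparison vectors of small entropy need attention. Two independent indices drawn from $\mathbf u$ coincide with probability $\|\mathbf u\|_2^2\ge e^{-H(\mathbf u)}$. PEG puts extra initial weight on coinciding pairs and thereby saves a multiple of $e^{-H(\mathbf u)}\ln N$. Whatever the entropy is, this saving and $H(\mathbf u)$ add up to at least $\ln\ln N-O(1)$.

Both modifications create errors of higher order in $g$. We pay for them with the fourth-order term that the analysis of EG discards.

## 5. WORST-CASE UPPER BOUNDS FOR THE TOTAL LOSS

### 5.1. Basic Method

For each algorithm we prove an inequality for one trial and then combine the trials. Both proofs use a sharpened form of Hoeffding's lemma, which is a counterpart of the fourth-order refinement of Pinsker's inequality (Kullback, 1967). Write $m(g)=\min\{g^2,g^4\}$.

**LEMMA 5.1.** *If $\mathbf w\in\Delta_N$, $\mathbf x\in[-1,1]^N$, $p=\mathbf w\cdot\mathbf x$ and $g\in\mathbf R$, then*

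$$\ln\sum_iw_ie^{g(x_i-p)}\le\frac{g^2}2-2^{-10}m(g).$$

*Proof.* If $|p|=1$ or $g=0$, the left side is zero. Otherwise write $p=\tanh\theta$, and assume by symmetry that $g>0$. Convexity gives $\sum_iw_ie^{gx_i}\le\cosh g+p\sinh g=\cosh(\theta+g)/\cosh\theta$. By Taylor's formula, the left side is at most

$$\int_0^g(g-s)\big(1-\tanh^2(\theta+s)\big)\,ds.$$

The points $s\in[0,g/2]$ with $|\theta+s|\ge g/8$ have measure at least $g/4$. Hence the integral is at most $g^2/2-(g^2/8)\tanh^2(g/8)$. Now use $\tanh^2s\ge\frac12\min\{s^2,1\}$. ∎

### 5.2. Worst-Case Loss Bounds for WEG

We use the potential

$$\Phi=e^{\tau/2}\,v(\tau)^{-\kappa}\sum_ie^{f(z_i,v(\tau))}.$$

**LEMMA 5.2.** *If $\omega$ is sufficiently small, then $\Phi$ does not increase in any trial that begins with $\tau\le2D$.*

*Proof.* Assume $g\ne0$. Put $p=\hat y$, $v=v(\tau)$, $v'=v(\tau+g^2)$, and

$$\zeta_i=\zeta(z_i,v),\qquad \mu_i=1+\zeta_i,\qquad s_i=g(x_i-p)-g^2.$$

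Let $\mathbf h\in\Delta_N$ have $h_i$ proportional to $e^{f(z_i,v)}$. The trial multiplies $\Phi$ by $\sum_ih_ie^{E_i}$, where

$$E_i=f(z_i+s_i,v')-f(z_i,v)+\frac{g^2}2+\kappa\ln\frac v{v'}.$$

The prediction rule says that

$$\sum_ih_i\mu_i(x_i-p)=0.\tag{5.1}$$

*Large steps.* Suppose that $|g|>\omega$. Since $v'\le v$, using $\zeta_i$ in the minimum for $f(z_i+s_i,v')$ gives

$$f(z_i+s_i,v')-f(z_i,v)\le s_i+\varepsilon(2|g|+g^2).$$

Also, $\kappa\ln(v/v')\le\kappa\lambda g^2/v_0\le\varepsilon g^2$. By (5.1), the mean $\bar p=\mathbf h\cdot\mathbf x$ satisfies $|\bar p-p|\le2\varepsilon$. Therefore

$$E_i\le g(x_i-\bar p)-\frac{g^2}2+\varepsilon(4|g|+2g^2)\le g(x_i-\bar p)-\frac{g^2}2+6\omega^3g^2.$$

As $m(g)\ge\omega^2g^2$, Lemma 5.1 gives $\sum_ih_ie^{E_i}\le1$ when $6\omega\le2^{-10}$.

*Small steps.* Suppose that $|g|\le\omega$, so that $v'=v-\lambda g^2$. Put $b=-p-g/3$ and $\Lambda=g(1+gb)$. We show that, for each $i$,

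$$E_i\le\ln\big(1+\Lambda\mu_i(x_i-p)\big).\tag{5.2}$$

Since $\Lambda$ does not depend on $i$, the lemma then follows from (5.1). We drop the index $i$ and write

$$Z=\mu(x-p),\qquad W=1-x^2+p^2+g^2+\zeta^2.$$

The constants implicit in $O(\cdot)$ below depend only on $\kappa$ and $\lambda$.

We first bound the left side of (5.2). We claim that

$$f(z+s,v')-f(z,v)\le\mu s-\frac{\lambda g^2\zeta^2}2-\frac{s^2}{2v}+O(\varepsilon)\,g^2\Big(\zeta^2+\frac1v\Big).\tag{5.3}$$

Note that $|s|\le3|g|$. If $|\zeta|>\varepsilon/2$, using $\zeta$ again in (3.2) bounds the difference by $\mu s-\lambda g^2\zeta^2/2$. This suffices, because $s^2/(2v)\le9g^2\varepsilon^3/2\le18\varepsilon g^2\zeta^2$. If $|\zeta|\le\varepsilon/2$, then $z=-v\zeta$, and $\zeta'=\zeta-s/v$ lies in $[-\varepsilon,\varepsilon]$. Using $\zeta'$ in (3.2) bounds the difference by

$$s-\frac v2(\zeta'^2-\zeta^2)-\frac{\lambda g^2\zeta'^2}2=\mu s-\frac{s^2}{2v}-\frac{\lambda g^2\zeta'^2}2.$$

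Since $\zeta'^2\ge\zeta^2-3\varepsilon/v$, this proves (5.3).

We have $\mu s+g^2/2=gZ-g^2(\mu^2-\zeta^2)/2$ and $\ln(v/v')=(\lambda+O(\omega))g^2/v$. Hence

$$\frac{E-gZ}{g^2}+\frac{\mu^2}2\le-\frac{\lambda-1}2\zeta^2-\frac1v\Big(\frac{(x-p-g)^2}2-\kappa\lambda\Big)+O(\omega)\Big(W+\frac1v\Big).\tag{5.4}$$

We next expand the right side of (5.2). Write $\approx$ for equality up to $O(\omega)W$. The quantities $p,g,\zeta,b$ are $O(\sqrt W)$, and $g,\zeta$ are also $O(\omega)$. The Taylor expansion of the logarithm to fourth order gives

$$\frac{\ln(1+\Lambda Z)-gZ}{g^2}+\frac{\mu^2}2\approx bZ+\frac{\mu^2-Z^2}2-gbZ^2+\frac{gZ^3}3-\frac{g^2Z^4}4.$$

Here $Z^2=1+O(\sqrt W)$ and $Z^3=x+3\zeta x-3p+O(W)$. The five terms therefore satisfy

$$\begin{aligned}
bZ&\approx bx-bp+b\zeta x, &\qquad \tfrac12(\mu^2-Z^2)&\approx\tfrac12(1-x^2)+px+2\zeta px-\tfrac12p^2,\\
gbZ^2&\approx gb, & \tfrac13gZ^3&\approx\tfrac13gx+g\zeta x-gp,\qquad g^2Z^4\approx g^2.
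\end{aligned}$$

The terms $bx+px+gx/3$ cancel, and we obtain

$$\frac{\ln(1+\Lambda Z)-gZ}{g^2}+\frac{\mu^2}2\approx\frac{1-x^2}2+\frac12\Big(p+\frac g3\Big)^2+\frac{g^2}{36}+\zeta x\Big(p+\frac{2g}3\Big).\tag{5.5}$$

Subtracting (5.4) from (5.5) and completing squares gives

$$\frac{\ln(1+\Lambda Z)-E}{g^2}\ge Q+\frac1v\Big(\frac{(x-p-g)^2}2-\kappa\lambda\Big)-O(\omega)\Big(W+\frac1v\Big),\tag{5.6}$$

where

$$Q=\frac{1-x^2}2+\frac12\Big(p+\frac g3+\zeta x\Big)^2+\Big(\frac g6+\zeta x\Big)^2+\frac{\lambda-1-3x^2}2\,\zeta^2.$$

Because $\lambda>4$, all four terms are nonnegative. Reading them from right to left shows in turn that $\zeta^2$, $g^2$, $p^2$ and $1-x^2$ are $O(Q)$. Thus $Q\ge c_1W$ for some $c_1>0$ that depends only on $\lambda$. Moreover,

$$(x-p-g)^2\ge x^2-2|p+g|\ge1-4\sqrt W,\qquad \frac{2\sqrt W}v\le\frac1{\sqrt{v_0}}\Big(W+\frac1v\Big).$$

The right side of (5.6) is therefore at least

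$$\Big(\min\Big\{c_1,\ \frac12-\kappa\lambda\Big\}-O(\omega)\Big)\Big(W+\frac1v\Big).$$

Since $\kappa\lambda<1/2$, this is positive for small $\omega$, which proves (5.2). ∎

For $\mathbf u\in\Delta_N$ and an initial segment of the trials, let

$$P=\sum_t(y_t-\hat y_t)^2,\qquad \Theta=\sum_t(y_t-\hat y_t)(\mathbf u\cdot\mathbf x_t-\hat y_t).$$

After these trials, $\tau=\eta^2P$ and $\sum_iu_iz_i=\eta\Theta-\tau$.

**LEMMA 5.3.** *On any trial sequence, immediately after a trial in which $\tau$ first exceeds $2D$, we have $\eta\Theta<\tau$ for every $\mathbf u\in\Delta_N$.*

*Proof.* Since $v(0)=(v_0+\lambda)(1+\gamma D)$, equation (3.1) shows that initially $\Phi=e^D(v_0+\lambda)^{-\kappa}$. At the moment considered, $v(\tau)\le v_0+\lambda$. Lemma 5.2 thus gives

$$\sum_ie^{f(z_i,v(\tau))}\le e^{D-\tau/2}<1.$$

As $f(z,v)\ge(1-\varepsilon)z\ge0$ for $z\ge0$, every $z_i$ is negative. ∎

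**THEOREM 5.4.** *Fix $0<\kappa<1/8$, and let $D$ be given by (3.1), so that $D<\ln N$ and $D=\ln N-\kappa\ln\ln N+O(1)$. For every $K\ge0$, every sequence $S$ of range $R$, and every $\mathbf u\in\Delta_N$ with $\mathrm{Loss}(\mathbf u,S)\le K$,*

$$\mathrm{Loss}(\mathrm{WEG}(K),S)\le\mathrm{Loss}(\mathbf u,S)+R\sqrt{2KD}+\frac{R^2D}2.$$

*Proof.* Let $P^*=(\sqrt K+\sqrt{2D})^2$. Then $\eta^2P^*=2D$ and $(1-\eta)^2P^*=K$. On every initial segment, the Cauchy–Schwarz inequality gives

$$\Theta=P-\sum_t(y_t-\hat y_t)(y_t-\mathbf u\cdot\mathbf x_t)\ge P-\sqrt{PK}.$$

Suppose that $P$ exceeds $P^*$ at some point. At the first such moment, Lemma 5.3 gives $\Theta<\eta P$, and hence $(1-\eta)\sqrt P<\sqrt K=(1-\eta)\sqrt{P^*}$. This is impossible. Thus $P\le P^*$ and $\tau\le2D$ at the end of $S$.

Now append one trial with instance $\mathbf 0$ and an outcome that raises $\tau$ to a value slightly above $2D$. This does not change $\Theta$. Applying Lemma 5.3 and letting that value decrease to $2D$, we get $\Theta\le2D/\eta=\eta P^*$.

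By Cauchy–Schwarz, $\Theta^2\le P^*\sum_t(\mathbf u\cdot\mathbf x_t-\hat y_t)^2$ on $S$. Therefore

$$P-\mathrm{Loss}(\mathbf u,S)=2\Theta-\sum_t(\mathbf u\cdot\mathbf x_t-\hat y_t)^2\le2\Theta-\frac{\Theta^2}{P^*}.$$

The last expression increases with $\Theta$ for $\Theta\le P^*$. It is thus at most $(2\eta-\eta^2)P^*=P^*-K=2\sqrt{2KD}+2D$. ∎

### 5.3. Worst-Case Loss Bounds for PEG

Let $a=1+c/2$, so that $\eta=(a-1)/a$. Fix a trial and a vector $\mathbf u\in\Delta_N$, and put $r=\mathbf u\cdot\mathbf x$. For any real $p$, define

$$F(p)=\frac\eta2\big((y-p)^2-a(y-r)^2\big).$$

With $g=\eta(y-p)$, expanding the squares gives

$$F(p)=g(r-p)-\frac{g^2}2-\frac{a-1}2(r-p-g)^2.\tag{5.7}$$

Let primes denote the updated weights. We measure the progress of the two sets of weights by

$$G_1=\sum_iu_i\ln\frac{w_i'}{w_i},\qquad G_2=\frac12\sum_{i,j}u_iu_j\ln\frac{\pi'_{ij}}{\pi_{ij}}.$$

**LEMMA 5.5.** *In every trial, $F(\hat y)\le(1-\beta)G_1+\beta G_2$.*

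*Proof.* Lemma 5.1 and (5.7) give

$$G_1\ge F(p)+2^{-10}m(g).\tag{5.8}$$

We claim that

$$G_2\ge F(q)-\Gamma,\qquad\text{where }\ \Gamma=\frac{\min\{\delta^2,\ 288\,\delta^4/\eta\}}{2(1+\eta)}.\tag{5.9}$$

Put $d=r-q$. Suppose first that $\delta^2>\eta/288$, and let $\theta=\delta/(1+\eta)$. Lemma 5.1, applied to the pair weights with step $2\theta$, gives $G_2\ge\theta d-\theta^2$. By (5.7),

$$\begin{aligned}
F(q)-G_2&\le\frac{\delta^2}2-\theta\delta+\theta^2+(\delta-\theta)(d-\delta)-\frac{a-1}2(d-\delta)^2\\
&\le\frac{\delta^2}2-\theta\delta+\theta^2+\frac{(\delta-\theta)^2}{2(a-1)}=\frac{\delta^2}{2(1+\eta)}=\Gamma,
\end{aligned}$$

where we used $1/(a-1)=(1-\eta)/\eta$.

Suppose next that $\delta^2\le\eta/288$. In this case the updated pair weights already sum to one. Draw $i$ and $j$ independently from $\mathbf u$, and then draw independent signs $X$ and $X'$ with means $x_i$ and $x_j$. Unconditionally, $X$ and $X'$ are independent signs with mean $r$, variance $\sigma^2=1-r^2$, and third central moment $-2r\sigma^2$.

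Let $V=\delta(X+X'-2q)$, so that $|V|\le4|\delta|\le1/4$. Jensen's inequality gives $G_2\ge\frac12\mathrm E\ln(1+V)$. Since $\ln(1+V)\ge V-V^2/2+V^3/3-V^4/2$, we get

$$G_2\ge\delta d-\frac{\delta^2\sigma^2}2-\delta^2d^2+\delta^3\Big(-\frac23r\sigma^2+2d\sigma^2+\frac43d^3\Big)-64\delta^4.$$

The cubic terms are bounded by

$$\tfrac23|\delta^3r|\le\tfrac12\delta^2r^2+\tfrac29\delta^4,\qquad 2|\delta^3d|\le\delta^2d^2+\delta^4,\qquad \tfrac43|\delta d|^3\le\delta^2d^2.$$

It follows that $G_2\ge\delta d-\delta^2/2-3\delta^2d^2-66\delta^4$. Now $d^2\le2\delta^2+2(d-\delta)^2$ and $6\delta^2\le(a-1)/2$. By (5.7), $G_2\ge F(q)-72\delta^4$. As $72\delta^4\le\Gamma$, this proves (5.9).

Since $F$ is quadratic,

$$F(\hat y)=(1-\beta)F(p)+\beta F(q)-\frac{\beta(1-\beta)}{2\eta}(g-\delta)^2.$$

By (5.8) and (5.9), it remains to check that

$$\beta\,\Gamma\le(1-\beta)2^{-10}m(g)+\frac{\beta(1-\beta)}{2\eta}(g-\delta)^2.$$

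If $|g|\le|\delta|/4$, the second term on the right suffices, because $(1-\beta)(g-\delta)^2\ge\delta^2/2$ and $1+\eta\ge2\eta$. Otherwise $m(\delta)\le256\,m(g)$. Then $\beta\,\Gamma\le2^{-27}\cdot288\cdot256\,m(g)=\frac9{16}2^{-10}m(g)$, and the first term suffices. ∎

**THEOREM 5.6.** *For every $c>0$, every sequence of range $R$, and every $\mathbf u\in\Delta_N$, the algorithm $\mathrm{PEG}(c)$ satisfies (1.1) with*

$$D=\ln N-H(\mathbf u)-\frac\beta2\big(\|\mathbf u\|_2^2\ln N-\ln2\big).\tag{5.10}$$

*For all $\mathbf u$ this quantity is at most*

$$\ln N-\ln\Big(1+\frac\beta2\ln N\Big)+\frac\beta2\ln2\ \le\ \ln N-\ln\ln N+\ln\frac2\beta+1.\tag{5.11}$$

*Proof.* Let $\mathbf u\otimes\mathbf u$ have components $u_iu_j$, and let $\mathbf w$ and $\pi$ be the initial weights. Summing Lemma 5.5 over the trials gives

$$\frac\eta2\big(\mathrm{Loss}(\mathrm{PEG}(c),S)-a\,\mathrm{Loss}(\mathbf u,S)\big)\le(1-\beta)\,d_{\rm re}(\mathbf u,\mathbf w)+\frac\beta2\,d_{\rm re}(\mathbf u\otimes\mathbf u,\pi).$$

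The first relative entropy is $\ln N-H(\mathbf u)$. The second is at most $\ln2+(2-\|\mathbf u\|_2^2)\ln N-2H(\mathbf u)$. Since $2/\eta=(1/2+1/c)R^2$ for $R=2$, we obtain (5.10).

Jensen's inequality gives $\|\mathbf u\|_2^2\ge e^{-H(\mathbf u)}$. For $H,b\ge0$ we have $\exp(H+be^{-H})\ge e^H+b\ge1+b$. Taking $b=(\beta/2)\ln N$ proves (5.11). ∎

**COROLLARY 5.7.** *For every $C>0$ there is a $C'$ such that, whenever $0\le K\le CR^2\ln N$, the PEG algorithm with a suitable $c$ satisfies (1.2) with $D=\ln N-\ln\ln N+C'$.*

*Proof.* For any $C'\ge0$ we have $D\ge\frac12\ln N$. If $K>0$, take $c=R\sqrt{2D/K}\ge C^{-1/2}$. Then $\beta$ is bounded below in terms of $C$ alone, so (5.11) is at most $D$ for a large enough $C'$. Since $cK/2+R^2D/c=R\sqrt{2KD}$, the bound (1.1) implies (1.2). If $K=0$, take $c=2\ln N$. Then $\beta$ is bounded below by an absolute constant, and the term containing $1/c$ is $O(R^2)$, which is absorbed in $C'$. ∎

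### 5.4. Positive and Negative Weights

The reduction that turns EG into EG$^\pm$ gives the corresponding improvement of Theorem 5.11 of Kivinen and Warmuth.

**COROLLARY 5.8.** *Given $U,X>0$ and $K\ge0$, there is an algorithm $A$, using $O(N)$ operations per trial, such that*

$$\mathrm{Loss}(A,S)\le\mathrm{Loss}(\mathbf u,S)+2UX\sqrt{2KD}+2U^2X^2D$$

*whenever $\|\mathbf x_t\|_\infty\le X$ for all $t$, $\|\mathbf u\|_1\le U$, and $\mathrm{Loss}(\mathbf u,S)\le K$. Here $D$ solves $D+\kappa\ln(1+\gamma D)=\ln2N$. Theorem 5.6, with the bound (5.11), and Corollary 5.7 also hold for this class, with $2UX$ and $2N$ in place of $R$ and $N$.*

*Proof.* Use the instances $(U\mathbf x_t,-U\mathbf x_t)$, which have range $2UX$. Every $\mathbf u$ with $\|\mathbf u\|_1\le U$ equals $U(\mathbf u^+-\mathbf u^-)$ for some $(\mathbf u^+,\mathbf u^-)\in\Delta_{2N}$. ∎

## 6. LOWER BOUNDS

The lower bounds come from a polytope with $N$ vertices that contains a large cube. Giannopoulos and Hartzoulaki (2002) found such cubes in random polytopes, with side length determined up to a constant factor. We need relative precision $O(\ln\ln N/\ln N)$. Like Naszódi (2019), we use the $\varepsilon$-net theorem to place points in a convex hull.

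We use three standard facts.

1. For $0<h<\ell$, we have $\binom\ell h\ge(2\ell)^{-1/2}\exp\big(\ell H(h/\ell,1-h/\ell)\big)$ (Cover and Thomas, 2006, Lemma 17.5.1).
2. The expectation of a continuous convex function of the sum of a sample is no larger for sampling without replacement than for sampling with replacement (Hoeffding, 1963, Theorem 4).
3. Let $0<\varepsilon,\delta\le1/2$, and consider a class of subsets of a finite probability space with Vapnik–Chervonenkis dimension at most $d$. With probability at least $1-\delta$, an independent sample of size $O(\varepsilon^{-1}(d\ln(1/\varepsilon)+\ln(1/\delta)))$ meets every set in the class of probability greater than $\varepsilon$ (Blumer *et al.*, 1989). For open half-spaces through the origin of $\mathbf R^\ell$, one can take $d=\ell$.

**LEMMA 6.1.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $N$. Put*

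$$n=\ln N,\qquad \ell=\lceil n^2\rceil,\qquad D=n-\tfrac52\ln n-C_0,\qquad \rho=\sqrt{2D/\ell}.$$

*Then there are $N$ points of $\{-1,1\}^\ell$ whose convex hull contains $[-\rho,\rho]^\ell$.*

*Proof.* Draw the points independently and uniformly. Fix $\sigma\in\{-1,1\}^\ell$, and call a point $\xi$ *good* if

$$\rho\ell\le\sigma\cdot\xi\le\rho\ell+4\sqrt n.$$

In estimating probabilities we may assume that $\sigma=(1,\dots,1)$.

The good points form at least $\sqrt n$ layers $\{\xi:\sigma\cdot\xi=\rho'\ell\}$. For $|\rho'|\le1$ we have

$$\ln2-H\Big(\frac{1+\rho'}2,\frac{1-\rho'}2\Big)=\sum_{j\ge1}\frac{\rho'^{2j}}{2j(2j-1)}\le\frac{\rho'^2}2+\frac{\rho'^4}4.$$

Since $\rho\le\sqrt{2/n}$, each good layer has $\ell\rho'^2/2\le D+O(1)$ and $\ell\rho'^4=O(1)$, with absolute constants. By the first fact, the expected number of good points is at least

$$N\sqrt n\,(2\ell)^{-1/2}e^{-D-O(1)}\ge c_2e^{C_0}\ell$$

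for an absolute $c_2>0$. Given any constant $C_1$, the Chernoff bound lets us choose $C_0$ so that there are at least $C_1\ell$ good points, except with probability $4^{-\ell}$.

Let $\varphi$ be a unit vector orthogonal to $\sigma$, and let $\xi$ be uniform on a good layer. The number $h$ of positive components of $\xi$ lies between $\ell/2$ and $3\ell/4$. The variable $Y=\varphi\cdot\xi/2$ is the sum of $h$ components of $\varphi$ sampled without replacement. Hence

$$\mathrm EY=0,\qquad \mathrm EY^2=\frac{h(\ell-h)}{\ell(\ell-1)}\ge\frac3{16},\qquad \mathrm EY^4\le\frac h\ell\sum_t\varphi_t^4+\frac{3h^2}{\ell^2}\le4,$$

where the last estimate uses the second fact. The Cauchy–Schwarz and Hölder inequalities give

$$\Pr(Y>0)\ge\frac{(\mathrm E|Y|)^2}{4\,\mathrm EY^2}\ge\frac{(\mathrm EY^2)^2}{4\,\mathrm EY^4}>\frac1{500}.$$

The same bound holds when $\xi$ is uniform on all good points.

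Condition on which of the $N$ points are good. The good ones are then independent and uniform on the good set. By the third fact, for a large enough absolute $C_1$ they meet every half-space $\{\xi:\varphi\cdot\xi>0\}$ with $\varphi$ as above, except with probability $4^{-\ell}$. In that event no hyperplane of $\sigma^\perp$ separates the origin from their projections onto $\sigma^\perp$. Some convex combination of the good points therefore equals $\rho_\sigma\sigma$, and necessarily $\rho_\sigma\ge\rho$.

As $2^\ell\cdot2\cdot4^{-\ell}<1$, one choice of the $N$ points works for all $\sigma$. Its convex hull contains $\rho_\sigma\sigma$ and $-\rho_{-\sigma}\sigma$, and hence $\rho\sigma$, for every $\sigma$. ∎

We now choose the outcomes as in Theorem 6.1 of Kivinen and Warmuth, with the noise spread over all the trials.

**THEOREM 6.2.** *Let $N$ be sufficiently large and $D=\ln N-\frac52\ln\ln N-C_0$. For every algorithm $A$, every $R>0$ and every $K\ge0$, there are a sequence $S$ of range $R$ and a vector $\mathbf u\in\Delta_N$ such that $\mathrm{Loss}(\mathbf u,S)=K$ and*

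$$\mathrm{Loss}(A,S)\ge K+R\sqrt{2KD}+\frac{R^2D}2.$$

*Proof.* Take $R=2$. Make the points of Lemma 6.1 the columns of a matrix, and use its rows as instances. Let $\sigma_t=-1$ if $\hat y_t>0$, and $\sigma_t=1$ otherwise. Give the outcome $y_t=\sigma_t(\rho+\sqrt{K/\ell})$. Then

$$\mathrm{Loss}(A,S)\ge\sum_ty_t^2=\big(\sqrt{2D}+\sqrt K\big)^2.$$

By the lemma, some $\mathbf u\in\Delta_N$ has $\mathbf u\cdot\mathbf x_t=\rho\sigma_t$ for all $t$, and its loss is $K$. ∎

Multiplying the instances by $X$ and the comparison vector by $U$ gives the same lower bound, with $R=2UX$, in the setting of Corollary 5.8.

**COROLLARY 6.3.** *As $N\to\infty$, we have $D^*(N,K)=\ln N-\Theta(\ln\ln N)$ uniformly in $K$ and $R$. More precisely, $D^*(N,K)$ satisfies (1.3) for every fixed $0<\kappa<1/8$, and for $\kappa=1$ if $K=O(R^2\ln N)$. For each fixed $c>0$, the quantity $D_c^*(N)$ satisfies (1.3) with $\kappa=1$.*

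*Proof.* The upper bounds are Theorems 5.4 and 5.6 and Corollary 5.7. The lower bound on $D^*(N,K)$ is Theorem 6.2. For $D_c^*(N)$, apply that theorem with $K=2R^2D/c^2$. Its lower bound then equals $(1+c/2)K+(1/2+1/c)R^2D$. ∎

## 7. THE ENTROPIC LOSS

In this section the inputs, predictions and outcomes lie in $[0,1]$, and

$$L(y,p)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}.$$

Kivinen and Warmuth (1997, Section 4.5) suggested that for this loss the update should minimize the sum of distance and loss exactly. We follow that suggestion, but take the distance generated by a power function, as Audibert and Bubeck (2009) did for bandit problems.

Fix $a>1$, and put $b=a/(a-1)$ and $\alpha=1/b$. For $\mathbf u,\mathbf w\in\Delta_N$ with $\mathbf w$ positive, define

$$B(\mathbf u,\mathbf w)=\sum_iw_i^\alpha\,\phi\Big(\frac{u_i}{w_i}\Big),\qquad \phi(\rho)=\frac{1+\alpha(\rho-1)-\rho^\alpha}{\alpha(1-\alpha)}.$$

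This is the Bregman divergence of $-\sum_iu_i^\alpha/(\alpha(1-\alpha))$.

**LEMMA 7.1.** *For all $\mathbf x\in[0,1]^N$ and $y\in[0,1]$,*

$$L(y,\mathbf w\cdot\mathbf x)\le aL(y,\mathbf u\cdot\mathbf x)+16ab\,B(\mathbf u,\mathbf w).\tag{7.1}$$

*Proof.* Write $\rho_i=u_i/w_i$ and $\|\rho\|=(\sum_iw_i\rho_i^b)^{1/b}$. Let $p=\mathbf w\cdot\mathbf x$ and $r=\mathbf u\cdot\mathbf x$, and assume that $L(y,r)<\infty$. Put $n_1=\sum_iw_ix_i\rho_i^b$ and $n_0=\sum_iw_i(1-x_i)\rho_i^b$. Hölder's inequality gives $r\le p^{1/a}n_1^{1/b}$ and $1-r\le(1-p)^{1/a}n_0^{1/b}$. Together with the log-sum inequality, this yields

$$aL(y,r)\ge L(y,p)+\frac ab\Big(y\ln\frac y{n_1}+(1-y)\ln\frac{1-y}{n_0}\Big)\ge L(y,p)-a\ln\|\rho\|.$$

It remains to prove that $\|\rho\|\le1+16b\,B(\mathbf u,\mathbf w)$.

For $0\le\mu\le1+\alpha$ we have $\mu^b\le1+b(\mu-1)+2b^2(\mu-1)^2$. For $b\ge2$ this follows from Taylor's formula and $(1+\alpha)^b\le e$. For $b<2$ it follows from $\mu^{b-1}\le1+(b-1)(\mu-1)$.

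Let $\mu_i=\min\{\rho_i,1+\alpha\}$. Since $\sum_iw_i\mu_i\le1$ and $w_i\le w_i^\alpha$, Minkowski's inequality gives

$$\|\rho\|\le\|\mu\|+\|\rho-\mu\|\le1+\sum_iw_i^\alpha\big(2b(\mu_i-1)^2+\rho_i-\mu_i\big).$$

Finally, $\phi$ is convex, $\phi(1)=\phi'(1)=0$, and $\phi''\ge1/4$ on $(0,2]$. Therefore $\phi(\rho_i)\ge(\mu_i-1)^2/8+\alpha(\rho_i-\mu_i)/4$, and the last sum is at most $16b\,B(\mathbf u,\mathbf w)$. ∎

**THEOREM 7.2.** *For every $a>1$ there is an algorithm $A$ such that, for all $S$ and all $\mathbf u\in\Delta_N$,*

$$\mathrm{Loss}_L(A,S)\le a\,\mathrm{Loss}_L(\mathbf u,S)+\frac{16a^4}{(a-1)^2}\,N^{1/a}.$$

*No algorithm satisfies such a bound with an additive term smaller than $a\lfloor e^{-3}N^{1/a}\rfloor$.*

*Proof.* Start from the uniform vector $\mathbf w_1$ and predict $\mathbf w_t\cdot\mathbf x_t$. Let $\mathbf w_{t+1}$ minimize

$$J_t(\mathbf v)=aL(y_t,\mathbf v\cdot\mathbf x_t)+16ab\,B(\mathbf v,\mathbf w_t)$$

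over $\Delta_N$. If $J_t$ is identically infinite, every comparison vector has infinite loss and there is nothing to prove. Otherwise $J_t$ is finite and differentiable at positive vectors. Its minimizer is positive, because $B(\cdot,\mathbf w_t)$ has inward slope $-\infty$ at the boundary and the loss is convex.

The optimality condition and the three-point identity for Bregman divergences (Chen and Teboulle, 1993) give

$$J_t(\mathbf u)-16ab\,B(\mathbf u,\mathbf w_{t+1})\ge J_t(\mathbf w_{t+1})\ge L(y_t,\mathbf w_t\cdot\mathbf x_t),$$

where the second inequality is (7.1). Summing over $t$ and using $B(\mathbf u,\mathbf w_1)=ab\,(N^{1/a}-\sum_iu_i^\alpha)$ proves the upper bound.

For the lower bound, let $k=\lfloor e^{-3}N^{1/a}\rfloor$ and assume that $k\ge1$. We use $k$ phases, each of which marks one index. A phase presents the unit vectors of the unmarked indices in order. The outcome is $0$ until a chosen index is reached. That index gets outcome $1$ and is marked, and the phase ends.

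With $j$ unmarked indices, the possible outcome strings $1,01,001,\dots$ form a prefix-free set of size $j$. The probabilities that the algorithm assigns to them sum to at most one, so some choice costs it at least $\ln j\ge\ln N-1$.

Let $\mathbf u$ be uniform on the $k$ marked indices. In each phase it loses $\ln k$ on the outcome $1$. It also loses $-\ln(1-1/k)$ on each of at most $k-1$ other trials, which adds at most $1$. Hence

$$\mathrm{Loss}_L(A,S)-a\,\mathrm{Loss}_L(\mathbf u,S)\ge k(\ln N-1-a\ln k-a)\ge k(2a-1)\ge ak.\qquad∎$$

## 8. CONCLUSIONS

For the square loss, the worst-case bounds of Kivinen and Warmuth have the right leading constants at every noise level. Their complexity term $\ln N$ exceeds the best possible one by $\Theta(\ln\ln N)$. For the entropic loss, the additive term in a bound of the form (1.1) must be a power of $N$, whose exponent is the reciprocal of the coefficient of the comparison loss.

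The main open problem is the coefficient of $\ln\ln N$. Our results place it between $1$ and $5/2$ in the noise-free case, and between $1/8$ and $5/2$ in general. It may depend on how $K$ grows with $N$. We also do not know whether the improved untuned bound can be achieved in linear time per trial.
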